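# Confidence Intervals for Cross-validated AUC with Any Number of Folds: Sharp Stability Rates from V-fold to Leave-Pair-Out

Claude

*Autonomous unpublished manuscript*

## Abstract

LeDell, Petersen and van der Laan proved that cross-validated AUC is asymptotically linear when the number of splits is bounded and the fitted influence curve converges. We remove the bound on the number of splits. Consider independent observations, $V$ equal stratified folds, and a symmetric learner whose fitted ranks converge. Let $N$ be the size of the smaller class, and let $\beta_n$ be the root mean square change in the fitted ranks when one fold is redrawn, divided by $\sqrt{N/V}$. To first order, the estimation error equals that of a fixed score if $\beta_n$ is $o(N^{-1/2})$ for $V\le N^{2/3}$, $o((NV)^{-3/10})$ for $N^{2/3}\le V\le N^{7/8}$, and $o(N^{-9/16})$ for larger $V$. The last rate also covers leave-pair-out cross-validation. No density or tail condition is used. Explicit learners show that all three rates are sharp whenever $V\to\infty$. If the limiting variance is positive, we obtain asymptotically exact confidence intervals without fitting any additional model.

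## 1 Introduction

The area under the ROC curve (AUC) is the probability that a score ranks a positive observation above a negative one. When the score is learned from data, the AUC is usually estimated by cross-validation. LeDell et al. [2012, Theorem 2] showed that this estimator is asymptotically linear around the average true AUC of the fitted scores, which gives confidence intervals without the bootstrap. Their theorem requires a bounded number of splits, each validating a nonvanishing fraction of the sample. It therefore excludes a growing number of folds. It also excludes leave-pair-out cross-validation, which is recommended for the AUC because of its small bias [Airola et al., 2011].

For losses that are averages over single observations, this restriction has been lifted by stability arguments [Austern and Zhou, 2020, Bayle et al., 2020]. In particular, Bayle et al. allow any number of folds when the variance is of constant order and replacing one training observation changes the loss by $o(n^{-1/2})$ in root mean square. The AUC, however, averages a discontinuous function over pairs. One can treat a whole fold as one observation. With one pair per fold, their condition then asks, in effect, that a replacement reverse a test comparison with probability $o(1/n)$. That probability is typically of order at least $1/n$ even for linear scores. Leave-pair-out has the further difficulty that its validation sets overlap.

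The closest result for pairs is due to Chen and Lei [2026]. In a paired sampling scheme, they prove normality of a cross-fitted rank-sum statistic under bounded score densities and sub-Weibull stability, which they adopt in place of mean square stability because of the discontinuity. O'Connell and Speiser [2026] give an exact variance identity covering cross-validated AUC, and a normal limit around expected performance. Escanciano and Terschuur [2022] use cross-fitting to estimate a population AUC. The last two papers concern targets different from ours.

Our goal is to find exactly how much mean square stability the cross-validated AUC needs, for every number of folds. With $N$ and $\beta_n$ as in the abstract, the answer is $\beta_n=o(\beta_n^*)$, where

$$
\beta_n^*=\begin{cases}N^{-1/2}, & V\le N^{2/3},\\ (NV)^{-3/10}, & N^{2/3}\le V\le N^{7/8},\\ N^{-9/16}, & V\ge N^{7/8},\ \text{including leave-pair-out.}\end{cases}\tag{1}
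$$

Theorem 1 proves sufficiency, with a finite-sample bound, for symmetric learners with converging ranks and validation sets of equal composition. It also shows that stability of the influence curve alone suffices when $V=o(\sqrt N)$, and it contains the expansion of LeDell et al. as a special case. Theorem 2 gives confidence intervals when the limiting variance is positive. Theorem 3 shows that, for $V\to\infty$, neither (1) nor the boundary $V=o(\sqrt N)$ can be improved over the class of symmetric learners. In particular, the familiar rate $o(n^{-1/2})$ does not suffice for the AUC with many folds.

Sections 2 and 3 set up the notation. Section 4 contains the main estimates, Section 5 applies them, and Section 6 proves sharpness.

## 2 Influence curves and ranks

We condition on the labels. The data are then independent samples $X_1,\dots,X_{n_1}$ from $P_+$ and $Z_1,\dots,Z_{n_0}$ from $P_-$. These laws may depend on $n$. Write $P=P_+\times P_-$ and $Pf=\int f\,dP$. The symbols $C$, $c$, $\lesssim$ and $\asymp$ involve absolute constants only.

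For a real-valued score $\psi$, let $h_\psi(x,z)=I(\psi(x)>\psi(z))$ and $AUC(\psi)=Ph_\psi$. The Hoeffding decomposition is

$$h_\psi(x,z)=AUC(\psi)+a_\psi(x)+b_\psi(z)+g_\psi(x,z),$$

where $a_\psi$ and $b_\psi$ are centered and $g_\psi$ is centered in each argument. The influence curve of LeDell et al. equals $a_\psi$ on positives and $b_\psi$ on negatives, each divided by the class probability. We measure the distance between influence curves by

$$d(\psi,\psi')^2=P_+(a_\psi-a_{\psi'})^2+P_-(b_\psi-b_{\psi'})^2 .$$

Let $\mu=(P_++P_-)/2$, regarded as a law on labeled points. Order the points by $\psi$. Break ties by placing negatives above positives, and then by an independent uniform variable attached to each point. The *rank* $r_\psi(o)$ is the $\mu$-mass of the points below $o$. It is uniform on $[0,1]$ under $\mu$, and $h_\psi(x,z)=1$ exactly when $x$ is above $z$. With the $L^2(\mu)$ norm, $6\|r_\psi-r_{\psi'}\|^2$ is one minus Spearman's correlation between the two orderings.

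Part (i) of the next lemma is a version of the inequality of Diaconis and Graham [1977].

**Lemma 1.** *Let $r,r'$ be the ranks of $\psi,\psi'$. Put $\eta=\|r-r'\|$, $f=|h_\psi-h_{\psi'}|$ and $\mathrm{gap}(x,z)=|r(x)-r(z)|$. For every $\alpha>0$:*

1. *(i) $Pf\lesssim\eta$.*
2. *(ii) $P\{fI(\mathrm{gap}>\alpha)\}\lesssim\eta^2/\alpha$.*
3. *(iii) $\int\{P_-f(x,\cdot)\}^2dP_+(x)\lesssim\eta^2$, and likewise with the classes exchanged.*
4. *(iv) $P\big[\{(r-r')^2(x)+(r-r')^2(z)\}I(\mathrm{gap}\le\alpha)\big]\le16\alpha\eta^2$.*

*Consequently $d(\psi,\psi')$, $|AUC(\psi)-AUC(\psi')|$, $P|g_\psi-g_{\psi'}|$ and $P(g_\psi-g_{\psi'})^2$ are all at most $C\eta$.*

*Proof.* Let $\delta=|r-r'|$. If two points $o,o'$ are ordered differently by $\psi$ and $\psi'$, then $|r(o)-r(o')|\le\delta(o)+\delta(o')$. The points within $s$ of a given rank have $\mu$-mass at most $2s$.

Assign each reversed pair to its member with the larger $\delta$. The reversed pairs then have $\mu^2$-mass at most $8\mu\delta\le8\eta$. Those with rank difference above $\alpha$ have mass at most $8\mu\{\delta I(\delta>\alpha/2)\}\le16\eta^2/\alpha$.

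If $o$ is reversed with both $o'$ and $o''$, all three ranks are within $4\delta$ of the rank of the member with the largest $\delta$. Such triples have $\mu^3$-mass at most $3\mu(8\delta)^2$.

Since $P_\pm\le2\mu$, this proves (i)–(iii). For (iv), integrate each summand first over the argument it does not involve. The consequences follow because $a$, $b$ and $g$ are obtained from $h$ by averaging and centering. □

## 3 Cross-validated AUC as a target parameter

The *learner* maps a training sample to a score. We assume that it is measurable and symmetric in the training observations, as is any function of their empirical distribution. It may use an independent random seed, which is the same in all fits.

A *validation set* $B$ consists of $m_1$ positives and $m_0$ negatives. Let $\psi_B$ be fitted to all observations outside $B$, and let $U_B$ denote the average over the $m_1m_0$ pairs in $B$. A *round* is a list of $V$ disjoint validation sets. A *design* is any weighted average of rounds with the same $(V,m_1,m_0)$, chosen without looking at the covariates. We write $E_B$ for the resulting average over validation sets, and put

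$$m=\min(m_0,m_1),\qquad N=Vm.$$

Stratified $V$-fold cross-validation, with $n_y=Vm_y$, is one round. Its repeated version averages several rounds. Leave-pair-out has $m_0=m_1=1$ and $V=\min(n_0,n_1)$, and averages over all rounds. In each of these cases $N=\min(n_0,n_1)$.

The estimator and its target are

$$\hat R=E_BU_Bh_{\psi_B},\qquad \tilde R=E_BAUC(\psi_B).$$

Let $\psi_1$ be a deterministic reference score, which may depend on $n$, and write $h_1,a_1,b_1,g_1,r_1$ for the associated functions. The statistic $\hat R_1=E_BU_Bh_1$ involves no learning. We wish to bound

$$\Delta_n=(\hat R-\tilde R)-\{\hat R_1-AUC(\psi_1)\}=E_B\Delta_B,\qquad \Delta_B=(U_B-P)(h_{\psi_B}-h_1).$$

Let $\psi_B'$ be the fit after $m_1$ positives and $m_0$ negatives of the training sample are replaced by independent copies. Define

$$
\begin{aligned}
e_n^2&=E\,d(\psi_B,\psi_1)^2, & \kappa_n^2&=m^{-1}E\,d(\psi_B,\psi_B')^2,\\
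\varepsilon_n^2&=E\|r_{\psi_B}-r_1\|^2, & \beta_n^2&=m^{-1}E\|r_{\psi_B}-r_{\psi_B'}\|^2,
\end{aligned}
$$

with $\kappa_n=\beta_n=0$ if $V=1$. The left column measures convergence and the right column measures stability. By Lemma 1, $e_n\lesssim\varepsilon_n$ and $\kappa_n\lesssim\beta_n$. Finally, let

$$\varphi_m(\beta)=\beta+\min\{\beta^{8/9},\ \beta^{5/6}m^{-1/4}\}.$$

Solving for $\beta$ in each term shows that $\varphi_m(\beta_n)=o(N^{-1/2})$ if and only if $\beta_n=o(\beta_n^*)$, where

$$\beta_n^*=\min\{N^{-1/2},\ \max(N^{-9/16},\,m^{3/10}N^{-3/5})\}.$$

This is the rate in (1).

## 4 Bounds for cross-validated averages

We use the orthogonal decomposition $F=\sum_SF_S$ of a Hilbert-valued function of independent variables [Efron and Stein, 1981]. If $F^A$ is obtained by redrawing the variables in $A$, then

$$E\|F-F^A\|^2=2\sum_{S\cap A\ne\emptyset}E\|F_S\|^2.\tag{2}$$

The left side is therefore monotone and subadditive in $A$. The following covariance bound is standard [Kumar et al., 2013, Bayle et al., 2020].

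**Lemma 2.** *Let $F_1,\dots,F_V$ be square integrable functions of independent variables $\xi_1,\dots,\xi_V,\omega$. Suppose $F_v$ has mean zero given all variables except $\xi_v$. Let $F_v^w$ be $F_v$ with $\xi_w$ redrawn. Then*

$$E\Big(V^{-1}\sum_vF_v\Big)^2\le V^{-1}\max_vEF_v^2+\tfrac12\max_{v\ne w}E(F_v-F_v^w)^2 .$$

*Proof.* Every nonzero component of $F_v$ involves $\xi_v$. Hence $EF_vF_w=\sum_{S\ni v,w}EF_{v,S}F_{w,S}$. Apply the Cauchy–Schwarz inequality and (2). □

For the rest of this section fix a round with $V\ge2$. Let $\xi_u$ be the block of positives in its $u$th validation set, and $\zeta_v$ the block of negatives in its $v$th. Let $\psi_{uv}$ be fitted without $\xi_u$ and $\zeta_v$, and let $U_{uv}$ average over the pairs from these two blocks. These $V^2$ splits form the paired scheme of Yousef [2019].

Fix $\beta\in[N^{-3/5},1]$ with $\beta\ge\beta_n$, and set $\lambda=\beta^{2/3}$. By (2), redrawing any one training block changes the rank of $\psi_{uv}$ by at most $m\beta^2$ in mean squared norm.

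### 4.1 Reversals that share an observation

The next lemma is the main step. It limits how far the reversed comparisons can concentrate on one positive observation, although they are made by different fitted scores.

**Lemma 3.** *Fix $u$, and let $r_v$ be the rank of $\psi_{uv}$. For each $v$, let $\psi_v'$ be a score that depends only on the data outside $\zeta_v$, the seed, and independent auxiliary randomness. Suppose its rank satisfies $E\|r_v-r_v'\|^2\le2\eta^2$, where $0<\eta\le1$. Put $f_v=|h_{\psi_{uv}}-h_{\psi'_v}|$, draw $X\sim P_+$ independently, and define*

$$M=\frac1V\sum_v\frac1{m_0}\sum_{Z\in\zeta_v}f_v(X,Z).$$

*Then*

$$EM^2\lesssim\eta^2\log^2\{2+1/(m\eta)\}+\lambda\eta+1/N .$$

*Proof.* Write $E_v$ for integration over $\zeta_v$ alone, and $\mathrm{gap}_v=|r_v(X)-r_v(Z)|$.

*Step 1: one scale.* Let $\tilde f_v$ be $f_v$ restricted to a range of values of $\mathrm{gap}_v$ inside $[0,\alpha]$, and suppose $E\,P\tilde f_v\le p$ for all $v$. Let $S_v$ be the average of $\tilde f_v(X,Z)$ over $Z\in\zeta_v$, and let $\tilde M=V^{-1}\sum_vS_v$. We claim that, for every $\Lambda\ge\max(\alpha,1/N)$,

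$$E\tilde M^2\lesssim\Lambda p+\alpha\beta^2/\Lambda^2+\alpha/N.\tag{3}$$

The conditional mean $\bar S_v=E_vS_v$ satisfies $\bar S_v\le4\alpha$ and $E\bar S_v\le p$. Hence $E\bar S_v^2\le4\alpha p$ and $ES_v^2\le4\alpha p+p/m$. The diagonal terms therefore contribute at most $5\Lambda p$ to $E\tilde M^2$.

For the other terms, take new independent copies $\zeta_w^*$ of the negative blocks. For $w\neq v$, let $\mathrm{gap}_v^w$ be $\mathrm{gap}_v$ computed from the fit with $\zeta_w$ replaced by $\zeta_w^*$. Let $\chi(s)=\min\{1,(4-s/\Lambda)_+\}$. Define the following averages over $Z\in\zeta_v$:

$$A_v=\operatorname{avg}\chi(\mathrm{gap}_v),\qquad A_v^w=\operatorname{avg}\chi(\mathrm{gap}_v^w),\qquad F_v^w=\operatorname{avg}\tilde f_v(X,Z)I(\mathrm{gap}_v^w>3\Lambda).$$

Since $S_v\le A_v^w+F_v^w$ and $F_v^w\le S_v$,

$$S_vS_w\le S_vA_w^v+S_wA_v^w+F_v^wF_w^v.\tag{4}$$

A pair counted in $F_v^w$ has $\mathrm{gap}_v\le\alpha$, and the replacement moves its two ranks by more than $2\Lambda$ in total. By Lemma 1(iv), this has probability at most $8\alpha m\beta^2/\Lambda^2$. Given everything except $\zeta_v$, the variable $F_v^w$ averages $m_0\geq m$ i.i.d. indicators and has mean at most $\bar S_v$. Thus

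$$E(F_v^w)^2\le4\alpha p+8\alpha\beta^2/\Lambda^2.\tag{5}$$

Next let $\bar A=V^{-1}\sum_vA_v$. We have $E_vA_v\le16\Lambda$. The function $\chi$ is $1/\Lambda$-Lipschitz and vanishes beyond $4\Lambda$. Applying Lemma 1(iv) to each of the two fits gives

$$E\{\chi(\mathrm{gap}_v)-\chi(\mathrm{gap}_v^w)\}^2\lesssim m\beta^2/\Lambda .$$

Lemma 2, applied to the centered averages $A_v-E_vA_v$, now yields

$$E(\bar A-16\Lambda)_+^2\lesssim\Lambda/N+\beta^2/\Lambda.$$

The sum $V^{-1}\sum_{w\ne v}A_w^v$ does not involve $\zeta_v$. It is at most the copy of $\bar A$ obtained by replacing $\zeta_v$ with $\zeta_v^*$ everywhere. Integrating over $\zeta_v$ first and then using Cauchy–Schwarz,

$$
E\Big[S_v\,V^{-1}\sum_{w\ne v}A_w^v\Big]\le16\Lambda p+C\sqrt{\alpha p}\sqrt{\Lambda/N+\beta^2/\Lambda}\lesssim\Lambda p+\alpha/N+\alpha\beta^2/\Lambda^2 .
$$

Together with (4) and (5), this proves (3).

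*Step 2: all scales.* Let $\alpha_k=2^k\eta$, and let $k_*\ge0$ be the first index with $\alpha_{k_*}\ge1/m$. Then $\alpha_{k_*}\le2$. Split $f_v$ according to whether $\mathrm{gap}_v$ lies in $[0,\alpha_0]$, in $(\alpha_{k-1},\alpha_k]$ for some $1\le k\le k_*$, or above $\alpha_{k_*}$.

By Lemma 1(i) and (ii), the $k$th piece has $p\lesssim\eta^2/\alpha_k$. Take $\Lambda=\alpha_k+2^{2k/3}\lambda$, which exceeds $1/N$. Since $\beta^2=\lambda^3$, (3) bounds the second moment of this piece by

$$C(\eta^2+2^{-k/3}\lambda\eta+\alpha_k/N).$$

The piece above $\alpha_{k_*}$ has $p\lesssim m\eta^2$. For it we use Jensen's inequality and $ES_v^2\le E\bar S_v^2+p/m\lesssim\eta^2$, which holds by Lemma 1(iii). Minkowski's inequality gives

$$\|M\|_2\lesssim(k_*+1)\eta+\sqrt{\lambda\eta}+N^{-1/2}.\qquad□$$

### 4.2 The second-order term

Let $D_{uv}=U_{uv}g_{\psi_{uv}}$ and $D=V^{-2}\sum_{u,v}D_{uv}$.

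**Proposition 4.** *$E|D|\lesssim\varphi_m(\beta)$.*

*Proof.* Decompose orthogonally in the $2V$ blocks, conditionally on the seed and on any observations outside the round. All norms below also average over these. Every nonzero component of $D_{uv}$ involves both $\xi_u$ and $\zeta_v$. Say that a component indexed by $S$ has *level* $|S|-2$.

For $\tau>0$, let $T_\tau$ multiply the components of level $k$ by $e^{-\tau k}$. This is a rescaled noise operator [O'Donnell, 2014]. Redraw each block independently with probability $1-e^{-\tau}$. Let $\psi_{uv}'$ be fitted to the resulting data with blocks $u$ and $v$ left out, and put $D'_{uv}=U_{uv}g_{\psi'_{uv}}$, where $U_{uv}$ uses the original blocks. Then

$$T_\tau D_{uv}=E(D'_{uv}\mid\text{data, seed}),\qquad E\|r_{\psi_{uv}}-r_{\psi'_{uv}}\|^2\le2N\tau\beta^2,\tag{6}$$

where the inequality follows from subadditivity in (2).

For $\ell=1,2,4,\dots$ with $\ell\le2V$, let $F^{[\ell]}$ denote the part of $F$ with levels in $[\ell,2\ell)$. Put

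$$t=\ell/N\le2/m,\qquad\eta=\beta/\sqrt t,\qquad\tau=1/\ell .$$

The rank bound in (6) then equals $2\eta^2$. If $F$ is an average of some of the $D_{uv}$ and $F'$ is the same average of the $D'_{uv}$, then

$$\|F^{[\ell]}\|_2\lesssim\|F-T_\tau F\|_2\le\|F-F'\|_2.\tag{7}$$

A set $S$ at these levels has at most $3\ell$ elements. We bound $D^{[\ell]}$ in two ways.

*First bound.* At most $9\ell^2$ pairs $(u,v)$ contribute to a given component of $D$. Also $E(D_{uv}-D'_{uv})^2\lesssim\eta/m^2$, by degeneracy of $g$ and Lemma 1. Cauchy–Schwarz and (7) give

$$\|D^{[\ell]}\|_2^2\lesssim(\ell/V)^2\eta/m^2=\beta t^{3/2}.\tag{8}$$

The same argument bounds the second moment of the level-zero part by $N^{-2}\le\beta^2$.

*Second bound, for $t>\lambda$.* Let $H_u=V^{-1}\sum_vD_{uv}$. At most $3\ell$ of the $H_u$ contribute to a given component of $D$, so

$$\|D^{[\ell]}\|_2^2\lesssim(\ell/V)\max_u\|H_u-H_u'\|_2^2 .$$

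Given everything except $\xi_u$, the difference $H_u-H'_u$ is the average over $x\in\xi_u$ of the $P_+$-centered version of

$$\frac1V\sum_v\Big\{\frac1{m_0}\sum_{Z\in\zeta_v}(h_{\psi_{uv}}-h_{\psi'_{uv}})(x,Z)-P_-(h_{\psi_{uv}}-h_{\psi'_{uv}})(x,\cdot)\Big\}.$$

By Lemma 1(iii), $\|H_u-H_u'\|_2^2\lesssim(EM^2+\eta^2)/m$, with $M$ as in Lemma 3.

In this range $\beta\sqrt{m/2}\le\eta<\lambda\le1$. Hence $\lambda\eta\gtrsim\beta^{5/3}\ge1/N$ and $m\eta\gtrsim(m\lambda)^{3/2}$. With $L=\log\{2+1/(m\lambda)\}$, Lemma 3 gives

$$\|D^{[\ell]}\|_2^2\lesssim t(\eta^2L^2+\lambda\eta)=\beta^2L^2+\beta^{5/3}\sqrt t.\tag{9}$$

*Summation.* The terms (8) with $t\le\lambda$ sum to at most $C\beta^2$. At most $CL$ values of $\ell$ have $\lambda<t\le2/m$. For every $\tau>0$, we also have $\sum_\ell\sqrt\ell\,e^{-2\tau\ell}\lesssim\tau^{-1/2}$, the sum being over powers of two. Orthogonality therefore gives

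$$\|D\|_2^2\lesssim\beta^2L^3+\beta^{5/3}m^{-1/2},\qquad\|T_\tau D\|_2^2\lesssim\beta^2L^3+\beta^{5/3}(N\tau)^{-1/2}.$$

Since $L^3\lesssim1+(m\lambda)^{-1/2}$, the first inequality yields $E|D|\lesssim\beta+\beta^{5/6}m^{-1/4}$.

In the second, take $N\tau=\beta^{-2/9}$ and use $L^3\lesssim\lambda^{-1/3}$. This gives $\|T_\tau D\|_2\lesssim\beta^{8/9}$. By (6) and Lemma 1, $E|D-T_\tau D|\lesssim\beta\sqrt{N\tau}=\beta^{8/9}$. Thus $E|D|\lesssim\beta^{8/9}$ as well. □

## 5 Confidence intervals for the AUC of an estimator

We now state the main result.

**Theorem 1.** *For every symmetric learner, every design as in Section 3, and every reference score $\psi_1$:*

*(a) $E|\Delta_n|\le e_n/\sqrt N+\kappa_n+1/m$.*

*(b) If $V\ge2$, then $E|\Delta_n|\le C\{\sqrt{\varepsilon_n/N}+\varphi_m(\beta_n)+N^{-8/15}\}$.*

*In particular, suppose that $N\to\infty$ and that one of the following conditions holds:*

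- *(A) $e_n\to0$, $\kappa_n=o(N^{-1/2})$ and $V=o(\sqrt N)$;*
- *(B) $\varepsilon_n\to0$ and $\beta_n=o(\beta_n^*)$.*

*Then*

$$\hat R-\tilde R=\hat R_1-AUC(\psi_1)+o_P(N^{-1/2}).\tag{10}$$

*Proof.* By the triangle inequality it suffices to treat one round $B_1,\dots,B_V$. Define

$$L_v=U_{B_v}(a_{\psi_{B_v}}-a_1+b_{\psi_{B_v}}-b_1),\qquad G_{uv}=U_{uv}(g_{\psi_{uv}}-g_1),$$

so that $\Delta_{B_v}=L_v+G_{vv}$. Conditioning on the training data gives $EL_v^2\le e_n^2/m$. It also gives $E(L_v-L_v^w)^2\le\kappa_n^2$, where $L_v^w$ has the data in $B_w$ redrawn. By Lemma 2,

$$\Big\|V^{-1}\sum_vL_v\Big\|_2\le e_n/\sqrt N+\kappa_n .$$

Since $Pg_\psi^2\le1/4$ for every $\psi$, we have $\|G_{vv}\|_2\le1/m$. This proves (a).

For (b), Lemma 1 gives $EG_{uv}^2\lesssim\varepsilon_n/m^2$. The learner is symmetric and the negative blocks are i.i.d. Hence $V^{-1}\sum_uG_{uu}$ has the same law as $V^{-1}\sum_uG_{u\pi(u)}$, where $\pi$ is an independent uniform permutation.

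Given the array $(G_{uv})$, the latter average has mean $\bar G=V^{-2}\sum_{u,v}G_{uv}$. Its variance is at most $(V-1)^{-1}V^{-2}\sum_{u,v}G_{uv}^2$ [Hoeffding, 1951]. Therefore

$$E\Big|V^{-1}\sum_uG_{uu}\Big|\le E|\bar G|+C\sqrt{\varepsilon_n/N}.$$

Finally, $\bar G$ differs from $D$ by the average of $g_1$ over all pairs of observations in the round, which has $L^2$ norm at most $1/N$. Apply Proposition 4 with $\beta=\max(\beta_n,N^{-3/5})$, and use $e_n\lesssim\varepsilon_n\le1$ and $\kappa_n\lesssim\beta_n$. This proves (b).

Statement (10) follows from (a) under (A), and from (b) under (B). If $V=1$, then (B) implies (A). □

To recover the expansion of LeDell et al., apply (a) with $V=1$, given the labels, to each of their finitely many splits. With probability tending to one, $m$ is of order $n$. Their convergence hypothesis makes $e_n\to0$ in probability. So (10) holds, and the classical expansion of $\hat R_1$ gives their influence curve when all observations are validated equally often.

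For bounded $V$, the stability conditions in (A) and (B) follow from the convergence conditions by the triangle inequality. Conversely, for a deterministic learner under stratified $V$-fold cross-validation, $\beta_n=o(\beta_n^*)$ alone implies (B) for a suitable $\psi_1$. Indeed, by (2), the ranks of two independent fits differ by at most $N\beta_n^2$ in mean squared norm, so some realization of the second fit serves as $\psi_1$.

### 5.1 A practical implementation

We give standard errors for stratified $V$-fold and for leave-pair-out cross-validation. In both cases the variance of $\hat R_1$ is

$$s_n^2=\frac{P_+a_1^2}{n_1}+\frac{P_-b_1^2}{n_0}+\frac{Pg_1^2}{Q_n},$$

where $Q_n$ is the number of pairs compared, namely $Vm_0m_1$ or $n_0n_1$. The last term can matter when the fold size is bounded. The within-fold variance estimator of LeDell et al. then need not be consistent. With one pair per fold it is identically zero.

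For an array of comparisons with positives as rows, let $S_1^2$ and $S_0^2$ be the empirical variances of its row means and column means [DeLong et al., 1988]. Define $\hat s_n^2$ as follows.

1. For $V$-fold with $m>V$, average $S_1^2/n_1+S_0^2/n_0$ over the folds. This is essentially the estimator of LeDell et al.
2. For $V$-fold with $m\le V$, divide the sample variance of the $V$ fold AUCs by $V$.
3. For leave-pair-out, compute $S_1^2/n_1+S_0^2/n_0$ from the $n_1\times n_0$ array of held-out comparisons.

None of these requires a further fit.

**Theorem 2.** *For either design, suppose that $N\to\infty$, that (A) or (B) holds, and that $\liminf Ns_n^2>0$. Then $\hat s_n/s_n\to1$ in probability, and $(\hat R-\tilde R)/\hat s_n$ converges in law to $\mathcal N(0,1)$. Thus $\hat R\pm1.96\,\hat s_n$ is an asymptotically exact 95% confidence interval for $\tilde R$.*

*Proof.* We argue along subsequences. For leave-pair-out, and for $V$-fold with $m\to\infty$, the $g_1$ term of $\hat R_1$ is $o_P(N^{-1/2})$. The rest of $\hat R_1-AUC(\psi_1)$ is a sum of independent centered variables bounded by $1/N$. For $V$-fold with bounded $m$, $\hat R_1$ averages $V$ bounded i.i.d. variables, and $V$ is of order $N$. In both cases Lindeberg's theorem and (10) give $(\hat R-\tilde R)/s_n\to\mathcal N(0,1)$. It remains to show that $N(\hat s_n^2-s_n^2)\to0$ in probability.

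For a fixed score $\psi$ and an array with at least $k$ rows and columns, the row means differ from $AUC(\psi)+a_\psi(X_i)$ by at most $k^{-1/2}$ in $L^2$. Hence $E|S_1^2-P_+a_\psi^2|\lesssim k^{-1/2}$, and similarly for $S_0^2$. In case 1 we have $m\to\infty$. We apply this bound in each fold, given its training data, and use $e_n\to0$.

In cases 2 and 3, $V\ge\sqrt N$, so (B) holds. In case 3, Lemma 1 shows that the held-out array and the array of $\psi_1$ have expected mean absolute difference at most $C\varepsilon_n$. Replacing one array by the other thus changes $S_1^2$ and $S_0^2$ by $o_P(1)$, and the preceding bound applies to $\psi_1$.

In case 2, the AUC of fold $v$ equals $U_{B_v}h_1+\Delta_{B_v}+AUC(\psi_{B_v})-AUC(\psi_1)$. We have $mE\Delta_{B_v}^2\lesssim\varepsilon_n\to0$. For $v\ne w$, symmetry shows that $(\psi_{B_v},\psi_{B_w})$ has the law of $(\psi_B,\psi'_B)$. So, by Lemma 1,

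$$mE\{AUC(\psi_{B_v})-AUC(\psi_{B_w})\}^2\lesssim m^2\beta_n^2\le N\beta_n^2\to0 .$$

Only the i.i.d. variables $\sqrt m\,\{U_{B_v}h_1-AUC(\psi_1)\}$ therefore contribute to $N\hat s_n^2$. Their variance is $Ns_n^2$. Their fourth moments are bounded, by Hoeffding's [1963] inequality for two-sample U-statistics. Since $V\to\infty$, their sample variance is consistent. □

### 5.2 Two examples

Suppose the class ratio is bounded and the learner is deterministic. Suppose also that replacing one training observation changes the score by at most $\delta_n$ everywhere, and that each fitted score has a density at most $K$ under $\mu$. Then such a replacement moves each rank by at most $2K\delta_n$. By (2), $\beta_n=O(\delta_n)$, and there is a $\psi_1$ with $\varepsilon_n=O(\sqrt N\delta_n)$. So $\delta_n=o(N^{-9/16})$ gives (B) for leave-pair-out and for every number of stratified folds.

Next let $P_+=\mathcal N_k(\nu,I)$ and $P_-=\mathcal N_k(0,I)$ with $|\nu|=1$. Let the score be $\langle w,\hat\nu\rangle$, where $\hat\nu$ is the difference of the training class means, and take $\psi_1(w)=\langle w,\nu\rangle$. As an element of $L^2(\mu)$, the rank is a Lipschitz function of $\hat\nu/|\hat\nu|$. Also $|\hat\nu|\ge1/2$ except with probability at most $e^{-cN}$. It follows that $\varepsilon_n\lesssim\sqrt{k/N}$ and $\beta_n\lesssim\sqrt k/N$. Theorem 2 thus covers leave-pair-out and every number of stratified folds when $k=o(N^{7/8})$, for any class ratio.

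## 6 Coverage probability beyond the threshold

We now show that neither (A) nor (B) can be relaxed. Learners that correlate the folds through parities or oscillating sums appear in Nachum et al. [2025] and Du et al. [2026]. The learners below use that idea while keeping the ranks, or the influence curve, stable.

**Theorem 3.** *There is a fixed pair $(P_+,P_-)$ such that the following holds for every sequence of designs with $m_0=m_1=m$ and $V\to\infty$. All the learners below are deterministic and symmetric.*

*(a) If $V/\sqrt N$ does not tend to zero, there are learners with $e_n=\kappa_n=0$ for which (10) fails.*

*(b) Let $\bar\beta_n>0$. If $\bar\beta_n/\beta_n^*$ does not tend to zero, there are learners with $\varepsilon_n\to0$ and $\beta_n\le\bar\beta_n$ for which (10) fails.*

*(c) If $\bar\beta_n/\beta_n^*\to\infty$, the learners in (b) can be chosen so that $\sqrt N|\hat R-\tilde R|\to\infty$ in probability. Every interval of the form $\hat R\pm O_P(N^{-1/2})$ then has coverage tending to zero.*

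Since $\kappa_n\lesssim\beta_n$, part (b) also shows that the rate for $\kappa_n$ in (A) is sharp.

In the constructions, the covariate records the class, a fair sign $s$, and three uniform variables $u,u',u''$, all independent within each class. We begin with seeded learners of the following form. Each observation $o$ is mapped to an element $\gamma(o)$ of a compact abelian group, and the seed is uniform on the group. The fitted score depends only on the *state*, which is the seed plus the sum of $\gamma$ over the training sample.

Let $\Gamma$ be the seed plus the sum of $\gamma$ over all observations. It is uniform and independent of the data, and the state for $B$ is $t_B=\Gamma-\sum_{o\in B}\gamma(o)$. Given $\Gamma$, the variables $\Delta_B$ in a round are therefore i.i.d. Define

$$\Xi=E(\Delta_B\mid\Gamma)=E\{U_Bh_{\psi_B}-AUC(\psi_B)\mid\Gamma\}.$$

Then, for any design,

$$E(\Delta_n-\Xi)^2\le E\Delta_B^2/V\lesssim\varepsilon_n/N.\tag{11}$$

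**Lemma 5.** *Let $\psi_1=u$, and let $\beta>0$ depend on $n$.*

*(i) If $m\beta^2\to0$, there are learners of this form with $\beta_n\lesssim\beta$ and $\beta/|\Xi|=O_P(1)$.*

*(ii) If $m\beta^{2/3}\to0$, there are learners of this form with $\beta_n\lesssim\beta$ and $\varphi_m(\beta)/|\Xi|=O_P(1)$.*

*In both cases $|r_{\psi_B}-r_1|\to0$ uniformly over points and states.*

*Proof.* (i) Use the circle $\mathbb R/2\pi\mathbb Z$. Put $\theta=m^{-1/2}$ and $\delta=\sqrt m\,\beta$. Let $\gamma=\theta s$ for positives and $\gamma=0$ for negatives. In state $t$, score negatives by $u$ and positives by $u+\delta s\,u(1-u)\sin t$.

Ranks stay within $2\delta$ of $u$, so $\beta_n\le4\beta$. A positive with sign $s$ beats a random negative with probability $1/2+\delta s\sin(t)/6$, and the AUC is $1/2$. Hence

$$\Xi=-(\delta/6)\sin\theta\,\cos^{m-1}\theta\,\cos\Gamma .$$

The absolute value of the coefficient of $\cos\Gamma$ is of order $\beta$, and $\Gamma$ is uniform.

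(ii) *The learner.* Set

$$k=\lceil\beta^{-2/3}\rceil,\qquad q=\big\lceil\min\{k^{1/3},(k/m)^{1/2}\}\big\rceil,\qquad\theta=c_0\min\{1,\sqrt{q/m}\},$$

where $c_0$ is a small absolute constant. Then $m/k\to0$ and $k/q\to\infty$. An observation has *cell* $c=\lceil ku\rceil$ and *mark* $j=\lfloor qu''\rfloor\in\mathbb Z_q$.

The group is $(\mathbb Z_q\times\{\pm1\})^k\times\mathbb R/2\pi\mathbb Z$, with states written $((J_c,\Pi_c)_{c\le k},\omega_0)$. A positive contributes $(j,s)$ to the coordinate of its cell, and a negative contributes $(-j,s)$. Put

$$\sigma_c=\Pi_cI(J_c=0),\qquad w_c=\sin\Big(\omega_0+\theta\sum_{c'\ne c}\sigma_{c'}\Big).$$

The score orders points lexicographically by cell, *subcell* and *height*, as follows.

- A negative has subcell $j$ and height $s$.
- A positive in cell $c$ has subcell $j+J_c\bmod q$ and height $1+s\Pi_c\iota$. Here $\iota=1$ if $u'\le(1+w_c)/2$, and $\iota=-1$ otherwise.

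Every subcell has $\mu$-mass $1/(kq)$ in every state, and ranks stay within $1/k$ of $u$.

*Stability.* Redrawing one fold touches at most $4m$ cells. In those cells ranks move by at most $1/k$. Elsewhere they move by at most $1/(kq)$, and only if some touched cell has $J_c=0$ before or after the change. This has probability at most $8m/q$. Since $q^2\max(m,q)\ge k$,

$$\beta_n^2\le\frac4{k^3}+\frac8{k^2q^2\max(m,q)}\le12\beta^2 .$$

*The conditional mean.* For a positive $x$ and a negative $z$ in the same subcell,

$$h=\tfrac34+\tfrac14(y-s_z+ys_z),\qquad y=s_x\Pi_c\iota .$$

In every state, the AUC within a cell is therefore $\bar\ell=(q-1)/(2q)+3/(4q)$. This is the average over $\mathbb Z_q$ of the function $\ell$ given by $\ell(0)=3/4$ and $\ell(J)=1-J/q$ for $1\le J<q$.

From now on $J_c,\Pi_c,\sigma_c$ and $\omega_0$ refer to $\Gamma$. Consider one pair $(x,z)$ in $B$. If its members are in different cells, their order does not depend on the state, and they contribute nothing to $\Xi$. If they share a cell with another member of $B$, that coordinate of $t_B$ is uniform and independent of $\Gamma$, of the pair, and of the other coordinates. The conditional mean of $h$ is then $\bar\ell$, and again there is no contribution.

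The pair is alone in cell $c$ with probability $p_0/k^2$, where $p_0=(1-1/k)^{2m-2}\to1$. In that case the subcell of $x$ is $j_z+J_c\bmod q$, and $ys_z=\Pi_c\iota$. It follows that

$$\Xi=\frac{p_0}{k^2}\sum_c\big\{\ell(J_c)-\bar\ell+\tfrac14\sigma_c\bar w_c\big\},\tag{12}$$

where $\bar w_c$ is the mean of $w_c(t_B)$, given $\Gamma$ and given that the pair is alone in cell $c$. The terms $\ell(J_c)-\bar\ell$ are bounded, independent and centered, so they contribute $O_P(k^{-3/2})$.

*The remaining sum.* The other $2m-2$ members of $B$ fall independently and uniformly in the cells $c'\ne c$. In each cell that they hit, $\sigma_{c'}$ is replaced by an independent copy. Let $R_c$ be the resulting change in $\sum_{c'}\sigma_{c'}$, and let $z_c=E(e^{i\theta R_c}\mid\Gamma)$. Write $\Sigma=\sum_c\sigma_c$ and $n_*=\sum_c\sigma_c^2$. Then

$$\sum_c\sigma_c\bar w_c=\operatorname{Im}\{e^{i(\omega_0+\theta\Sigma)}W\},\qquad W=\sum_c\sigma_ce^{-i\theta\sigma_c}z_c .$$

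A given cell is hit with probability at most $Cm/k$, and two given cells with probability at most $C(m/k)^2$. By exchangeability of the hits,

$$E(R_c^2\mid\Gamma)\lesssim m/q+(m/k)n_*+(m/k)^2(\Sigma^2+1).$$

We have $n_*/(k/q)\to1$ in probability and $\Sigma^2=O_P(k/q)$. With probability tending to one, the right side is thus at most $Cm/q$. For small $c_0$, this gives $|z_c|\ge1/2$ for all $c$.

Cells with the same $\sigma_c$ have the same $z_c$. For two cells of opposite sign, the lists of remaining signs differ in one entry, so their $z_c$ differ by at most $C\theta m/k$. Fixing a cell $c_1$ with $\sigma_{c_1}\ne0$, we obtain

$$W=z_{c_1}(\Sigma\cos\theta-i\,n_*\sin\theta)+O(n_*\theta m/k).$$

So $|W|\gtrsim\theta k/q$ with probability tending to one. The phase $\omega_0+\theta\Sigma$ is uniform and independent of $W$. The last part of (12) is therefore of order at least $\theta/(kq)$ in probability. Considering $m\le k^{1/3}$ and $m>k^{1/3}$ separately,

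$$\frac\theta{kq}\asymp\min\{k^{-4/3},\,k^{-5/4}m^{-1/4}\}\asymp\varphi_m(\beta).$$

This dominates $k^{-3/2}$ because $m/k\to0$. □

*Proof of Theorem 3.* (a) Use the circle, with $\theta=m^{-1/2}$ and $\gamma=\theta s$ for both classes. Score negatives by $s$. Score positives by $s+1/2$ if $\cos t>0$, and by $s-1/2$ otherwise. Let $\psi_1$ be the second of these two scores.

Both scores have $a=s/4$ and $b=-s/4$, so $e_n=\kappa_n=0$. Their kernels differ by $(1+s_xs_z)/2$, so

$$\Delta_B=\tfrac12I(\cos t_B>0)\,U_B(s_xs_z).$$

Since $t_B$ is uniform and independent of the data,

$$E(\Delta_n\cos\Gamma)=-(2\pi)^{-1}\sin^2\theta\,\cos^{2m-2}\theta .$$

Hence $E|\Delta_n|\ge c/m$, and the same holds for some fixed seed. For every seed, $\|\Delta_n\|_2\le1/m$. By the Paley–Zygmund inequality, $|\Delta_n|\ge c/(2m)$ with probability bounded away from zero. As $\sqrt N/m=V/\sqrt N$, (10) fails.

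(b) and (c). Put $x_n=\sqrt N\beta_n^*\le1$. We use three facts:

- $\varphi_m(\beta_n^*)\ge N^{-1/2}$;
- $\varphi_m(K\beta)\ge\min(K,K^{5/6})\varphi_m(\beta)$ for $K>0$;
- $x_n\to0$ implies $m=o(N^{1/3})$.

For (b), pass to a subsequence on which $\bar\beta_n/\beta_n^*$ is bounded below and $x_n$ converges. Use the constant learner $\psi_1$ at all other $n$. Let $\beta$ be a small constant multiple of $\beta_n^*$, so that $m\beta^2\le1/V\to0$. Apply Lemma 5(i) if the limit of $x_n$ is positive, and Lemma 5(ii) if it is zero. By (11), $\sqrt N|\Delta_n|$ is bounded away from zero in probability along the subsequence.

For (c), choose $K_n\to\infty$ with $K_n=o(\bar\beta_n/\beta_n^*)$ and $K_n^2=o(V)$. For those $n$ with $x_n\ge K_n^{-1/2}$, apply Lemma 5(i) with $\beta=K_n\beta_n^*$. There $\sqrt N\beta\ge K_n^{1/2}$. For the other $n$, take $\beta=K_n^{1/4}\beta_n^*$. There $\sqrt N\beta\to0$ and $m=o(N^{1/3})$, so Lemma 5(ii) applies, and $\sqrt N\varphi_m(\beta)\ge K_n^{5/24}$. By (11), $\sqrt N|\Delta_n|\to\infty$ in probability. The claim follows because $\hat R_1-AUC(\psi_1)=O_P(N^{-1/2})$.

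It remains to fix the seed. For any event, Markov's inequality provides a seed at which both $\beta_n^2$ and the probability of the event are at most three times their averages over seeds. Apply this to $\{\sqrt N|\Delta_n|\le y_n\}$, where $y_n$ is a small constant in (b) and diverges slowly in (c). The convergence of the ranks holds for every seed. □

## 7 Summary

For symmetric learners with converging ranks, the first-order expansion of LeDell et al. extends to every number of equal stratified folds and to leave-pair-out, under the mean square stability rate (1). When the limiting variance is positive, exact asymptotic intervals can be computed from the held-out comparisons alone. The rate is the familiar $N^{-1/2}$ up to $N^{2/3}$ folds, then becomes stricter and reaches $N^{-9/16}$. It cannot be improved for any growing number of folds.

The sharpness is a worst-case statement. The learners of Section 6 are artificial, and a particular learner may satisfy (10) without meeting (1). We have not treated pooled repeated measures data.

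## References

A. Airola, T. Pahikkala, W. Waegeman, B. De Baets, and T. Salakoski. An experimental comparison of cross-validation techniques for estimating the area under the ROC curve. *Computational Statistics and Data Analysis*, 55:1828–1844, 2011.

M. Austern and W. Zhou. Asymptotics of cross-validation. arXiv:2001.11111, 2020.

P. Bayle, A. Bayle, L. Janson, and L. Mackey. Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems*, 33, 2020.

Y. Chen and J. Lei. Evaluating black-box classifiers via stable adaptive two-sample inference. arXiv:2604.05470, 2026.

E. R. DeLong, D. M. DeLong, and D. L. Clarke-Pearson. Comparing the areas under two or more correlated receiver operating characteristic curves: a nonparametric approach. *Biometrics*, 44:837–845, 1988.

P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B*, 39:262–268, 1977.

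H. Du, Z. Liu, X. Li, and B. Guo. How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377, 2026.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9:586–596, 1981.

J. C. Escanciano and J. R. Terschuur. Debiased machine learning U-statistics. arXiv:2206.05235, 2022.

W. Hoeffding. A combinatorial central limit theorem. *Annals of Mathematical Statistics*, 22:558–566, 1951.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

R. Kumar, D. Lokshtanov, S. Vassilvitskii, and A. Vattani. Near-optimal bounds for cross-validation via loss stability. *International Conference on Machine Learning*, 2013.

E. LeDell, M. L. Petersen, and M. J. van der Laan. Computationally efficient confidence intervals for cross-validated area under the ROC curve estimates. U.C. Berkeley Division of Biostatistics Working Paper 304, 2012.

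I. Nachum, R. Urbanke, and T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554, 2025.

N. S. O'Connell and J. L. Speiser. A theory of cross-validation variance. arXiv:2611.14463, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

W. A. Yousef. Estimating the standard error of cross-validation-based estimators of classifier performance. arXiv:1908.00325, 2019.
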